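# Maximum marginal likelihood restoration of arbitrary binary images in Gaussian noise: evidence vs. restoration error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed $n\times n$ binary image is observed at contrast $a$ in unit Gaussian noise, where $(\log n)^2/n\le a\le 1$. It is restored with the ferromagnetic square-lattice Ising prior with plus boundary condition. The image is not assumed to come from the prior. We prove that the marginal likelihood bounds the restoration error, simultaneously for all hyper-parameters. For every image we determine how far its maximum falls below the likelihood of the true image, up to constant factors and a boundary term. For images of edge density at most $\rho\ge 2/n$, with $a/\rho$ large, the worst-case error at the maximizing hyper-parameters has exact order $(\rho/a)^{2/3}$ if $a^4\le\rho$, and $\rho a^{-2}\log(ea^4/\rho)$ otherwise. This tends to zero with $\rho/a$, but more slowly than the minimax error. For faint images with a definite length scale, the estimated coupling lies above the critical point by an amount of order $(a^4/\rho)^{1/3}$.

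## I. Introduction

Bayesian restoration with a Markov random field prior goes back to Geman and Geman [1], and the *maximum posterior marginal* (MPM) estimate to Marroquin, Mitter and Poggio [2]. The estimate depends on two hyper-parameters, a coupling $J$ and a field strength $h$. Nishimori and Wong [3] showed that, when the image is a sample of the prior, the values that generated the data are the best ones. In practice they are chosen by the *maximum marginal likelihood* (MML) method, which is consistent in that situation [4]. Inoue and Tanaka [5] followed gradient descent and the EM algorithm in an infinite-range model, and found that both lead to the optimal overlap.

All of this assumes that the original image is a snapshot of an Ising model, and so does recent work on mismatched temperatures [6]. A real image is not such a snapshot, and it has no true value of $J$. Pryce and Bruce [7] concluded from simulations that the marginal likelihood, or evidence, gives optimal restorations only when the form of the prior matches the source. The question behind these studies is what the MML method does to a given image.

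Frequentist rates for the MML method are known for Gaussian and related priors, including cases where it is suboptimal [8, 9]. The general theory [9] rests on the prior mass of small Euclidean balls around the truth. For faint images, however, the relevant Ising priors turn out to be nearly critical. Their samples differ from the image at almost half of the pixels, and only their mixture resembles the data.

In this paper we answer the question on the square lattice, up to constant factors. We assume Gaussian noise, plus boundary condition, and $(\log n)^2/n\le a\le1$. The results are the following.

1. For every image and all $(J,h)$, the MPM error is at most a constant times the normalized deficit of the marginal likelihood, plus a boundary term (Theorem 1).
2. For every image, the smallest deficit is given by a variational problem, again up to a boundary term. The problem weighs fidelity to the image against a *sublinear* penalty on edge density (Theorem 2).
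3. The worst-case error of the MML method has the exact order stated in the abstract, for $\rho\ge2/n$ and $a/\rho$ large. The method erases details that a block majority vote recovers (Theorem 3).
4. For images with a definite length scale we locate the estimated hyper-parameters (Theorem 4). For a disc and $a\le n^{-1/4}$, they satisfy $\hat J-J_c\asymp(na^4)^{1/3}$ and $\hat h/a\asymp(na^4)^{-1/24}$.

The last result is a rigorous example of the tendency of inferred models to be critical, which Mastromatteo and Marsili [10] discussed on different grounds. For comparison with the third, total variation denoising attains error $\rho/a$ up to logarithms of $n$ [11].

The proofs combine the testing method of Bayesian nonparametrics [12] with random-cluster coarse graining [13] and a correlation inequality of Ding, Song and Sun [14]. The prior mass condition is replaced by a bound on Fisher information.

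Section II sets up the model and lists the facts about the Ising model that we need. Section III treats restoration at given hyper-parameters. Section IV treats their estimation, and Sec. V is a summary.

## II. Statistical mechanical formulation

### A. The model

Let $\Lambda=\{1,\dots,n\}^2$ and $N=n^2$. The original image is a fixed $\xi\in\{\pm1\}^\Lambda$. The degraded image is $y=a\xi+z$, where $z$ is a standard Gaussian vector. We write $\mathbb P$ and $\mathbb E$ for its law and expectation. Throughout, $n$ exceeds an absolute constant and

$$(\log n)^2/n\le a\le 1. \tag{1}$$

The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. *With high probability* means with probability at least $1-e^{-c(\log n)^2}$.

For $J\in[0,\infty]$ let $\mu_J(\sigma)\propto\exp(J\sum_{x\sim x'}\sigma_x\sigma_{x'})$, with the spins outside $\Lambda$ fixed to $+1$. For $\theta=(J,h)$ with $h\ge0$, the marginal likelihood relative to pure noise is

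$$Z_\theta(y)=\mu_J\big(e^{h\,y\cdot\sigma-Nh^2/2}\big).$$

The posterior is the Ising model in the field $hy$. The MPM estimate $\hat\xi(\theta)$ is the sign of its local magnetization. The MML estimate $\hat\theta=(\hat J,\hat h)$ is any global maximizer of $Z_\theta(y)$. The error is $d(\hat\xi,\xi)$, where $d$ is the fraction of pixels at which two images differ. The overlap of Ref. [5] is $1-2d$.

Put $v=h\sigma-a\xi$. The log-likelihood ratio of the model against the truth, and the *deficit*, are

$$g_\theta=\log Z_\theta(y)-a\,y\cdot\xi+\frac{a^2N}{2}=\log\mu_J\big(e^{z\cdot v-|v|^2/2}\big),\qquad D(\theta)=-\frac{g_\theta}{a^2N}. \tag{2}$$

The function $g_\theta$ is convex in $z$, and $\mathbb Ee^{g_\theta}=1$. The MML estimate minimizes $D$.

The edge density of an image $\zeta$, including a term for the frame, is

$$\rho(\zeta)=\frac{n+\#\{x\sim x'\text{ in }\Lambda:\ \zeta_x\ne\zeta_{x'}\}}{N}.$$

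The results are expressed through

$$\tau_*(\rho)=\begin{cases}(a^4/\rho)^{1/3},&a^4\le\rho,\\ 1+\log(a^4/\rho),&a^4>\rho,\end{cases}\qquad\qquad \varepsilon(\rho)=\frac{\rho\,\tau_*(\rho)}{a^2}.$$

The function $\varepsilon$ is increasing and $\varepsilon(\rho)/\rho$ is decreasing, so $\varepsilon$ is subadditive. Let $T(x)=\sqrt x$ for $x\le1$ and $T(x)=1+\log x$ for $x>1$. Substitution in the two regimes gives, for $\rho\le a$ and $\eta>0$,

$$\frac\rho a\max\Big\{1,\ c\log\frac a\rho\Big\}\le\varepsilon(\rho)\le\min\Big\{1,\ 2\sqrt{\rho/a}\Big\}, \tag{3}$$

$$T\big(a^2/\varepsilon(\rho)\big)\ge c\,\tau_*(\rho),\qquad \varepsilon\Big(\frac{\eta a^2}{T(a^2/\eta)}\Big)\le2\eta. \tag{4}$$

### B. The Ising model near and away from criticality

We use the Edwards–Sokal coupling of $\sigma$ with random-cluster bonds $\omega$, and the FKG, Griffiths and GHS inequalities [15, 16]. Put

$$\tau=|J-J_c|,\qquad \ell=\max\{1,1/\tau\}.$$

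The spontaneous magnetization $m$ vanishes for $J\le J_c$. For $J>J_c$ it equals $(1-\sinh^{-4}2J)^{1/8}\asymp\ell^{-1/8}$ [17].

Let $G(x,x')$ be the two-point function of the infinite-volume plus state, and let $\Gamma=G-m^2$. Corollary 1.3 of Ref. [14] says that covariances in an arbitrary field are at most the zero-field free two-point function. Hence, in every finite domain, with any field and any boundary spins,

$$0\le \operatorname{Cov}(\sigma_x,\sigma_{x'})\le G(x,x'). \tag{5}$$

With plus boundary condition and a nonnegative field, GHS improves the upper bound to $\Gamma(x,x')$.

Let $B_r=\{\|x\|_\infty\le r\}$ and $A_r=\{2r\le\|x\|_\infty\le3r\}$. A circuit in $A_r$ always means one that surrounds the origin. Let $m_r$ be the magnetization at the origin when the spins with $\|x\|_\infty=r$ are fixed to $+1$. We use two known facts. Their crossing bounds are uniform in the random-cluster boundary condition.

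**(a)** Let $J_c/2\le J\le J_c+1$ and $1\le r\le2\ell$. With probability at least $c$, the annulus $A_r$ contains an open circuit. With probability at least $c$, no open path crosses it. Moreover $m_r\asymp r^{-1/8}$. See Ref. [18], and Theorems 1.3 and 1.4 of Ref. [19] together with the critical exponent in Ref. [17].

**(b)** For $J>J_c$ and $r\ge1$, the probability that $A_r$ has no open circuit is at most $Ce^{-c\tau r}$. In infinite volume one may also require the circuit to belong to the infinite cluster. For $J<J_c$, the same bound holds for the probability of an open crossing.

Fact (b) is the standard Peierls consequence of the finite-size criterion in Refs. [19, 20] (see Corollary 1.4 of Ref. [20]). That criterion makes crossing probabilities as close to one as desired at a scale $O(1/\tau)$. Duality covers $J<J_c$, and comparison with independent percolation covers large $J$.

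These facts give, for $J\neq J_c$ and $r\ge0$,

$$0\le m_r-m\le C(1+r)^{-1/8}e^{-c\tau(1+r)}. \tag{6}$$

For $r<3\ell$ this follows from (a) and monotonicity, or from $1-m\le Ce^{-8J}$ when $\tau>1$. For $r\ge3\ell$ put $k=\lfloor r/3\rfloor$ and $p=\min\{1,Ce^{-c\tau k}\}$. If $J>J_c$, conditioning on the outermost plus circuit in $A_k$ gives $m\ge(1-p)m_r-p\,m_{2k}$. If $J<J_c$, then $m_r\le p\,m_{2k}$. In both cases $m_{2k}\le C\ell^{-1/8}$, which proves (6).

By Griffiths' inequality, $G(x,x')\le m_k^2$ with $k=\lfloor\|x-x'\|_\infty/2\rfloor$. Put $\kappa=\ell^2e^{-c_0\tau}$, where $c_0\le1$ is a small constant. Summing (6), we obtain

$$\sum_{x'}\Gamma(x,x')\le C\ell^{-1/4}\kappa,\qquad \sum_{x'}\Gamma(x,x')G(x,x')\le C\ell^{-1/2}\kappa. \tag{7}$$

In a square of side $k$ with plus boundary condition and no field,

$$\sum_x(\langle\sigma_x\rangle-m)^j\le Ck\,\ell^{1-j/8}\qquad(j=1,2). \tag{8}$$

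For $J>J_c$ and $r\ge\ell$,

$$\sum_{\|x'-x\|_\infty\le6r}G(x,x')^j\le Cm^{2j}r^2\qquad(j=1,2). \tag{9}$$

Finally, add to $\mu_J$ any field $w$ with $\|w\|_\infty\le u$. By FKG, $|\langle\sigma_x\rangle_w|$ is at most the magnetization in the constant field $u$. Then GHS and (7) give

$$|\langle\sigma_x\rangle_w|\le\mu_J(\sigma_x)+C\ell^{-1/4}\kappa u. \tag{10}$$

Integrating in $u$ and using (8), we find for every image and $u\ge 0$

$$f(u):=\log\mu_J\big(e^{u\,\xi\cdot\sigma}\big)\le u\,(mN+Cn\ell^{7/8})+CN\ell^{-1/4}\kappa u^2. \tag{11}$$

By Griffiths' inequality, the right side evaluated at any $J'\ge J$ with $J'\ne J_c$ is also a bound.

## III. Restoration at given hyper-parameters

We first show that a large marginal likelihood forces a good restoration, whatever the image is.

**Theorem 1.** *Assume (1). For every image $\xi$, with high probability, all $\theta$ satisfy*

$$d\big(\hat\xi(\theta),\xi\big)\le C\max\Big\{D(\theta),\ \frac1{an}\Big\}.$$

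The bound holds for data-dependent $\theta$. In particular it holds along the EM iteration and the gradient flow of Ref. [5], and its right side never increases along either. It follows from a more detailed statement.

**Proposition 1.** *There is an absolute constant $\eta_0>0$ with the following property. Fix $\xi$ and $\eta\in[1/(an),\eta_0]$, and put $R=\eta a^2N$. With high probability, every $\theta$ with $D(\theta)\le\eta$ satisfies (i)–(iii).*

*(i) We have $J>J_c$ and*
$$\tau\ge c\,T(a^2/\eta),\qquad ca^2\le h^2m^2\le C\big(a^2+a\sqrt\eta/\ell\big).$$

*(ii) There are a rectangle $\Lambda'\subset\Lambda$ with $|\Lambda\setminus\Lambda'|\le Cn/a$ and a probability law $\pi$ on fields $\lambda:\Lambda'\to\{-1,0,1\}$. Every $\lambda$ in the support of $\pi$ differs from $\xi$ at no more than $C\eta N$ pixels, and has at most $CR/\tau$ unequal neighboring pairs.*

*(iii) For all but at most $\eta N/100$ pixels $x\in\Lambda'$, and for $s=\pm1$: if $\pi(\lambda_x=s)\ge0.95$, then $\hat\xi_x(\theta)=s$.*

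*Proof of Theorem 1.* By (ii) and Markov's inequality, at most $C\eta N$ pixels have $\pi(\lambda_x=\xi_x)<0.95$. By (iii), the error is at most $C\eta$. Apply this to the $O(\log n)$ values $\eta=2^j/(an)\le\eta_0$. For $D(\theta)>\eta_0/2$ the claim is trivial. ∎

The rest of this section proves Proposition 1. The constant $\eta_0$ is taken as small as the argument requires.

### A. Reduction to tests

Note that $R\ge an\ge(\log n)^2$. We may assume $\|y\|_\infty\le n$, which holds with high probability.

If $h>3n$, then $g_\theta\le-N^2$, so such $\theta$ do not occur. If $h\le 3n$ and $J\ge N^3$, both the prior and the posterior give mass at least $1-e^{-N}$ to the all-plus configuration. On $[0,N^3]\times[0,3n]$, the derivatives of $g_\theta$ and of the local magnetizations are at most $CN^2$.

We can therefore replace $\theta$ by a point of a grid of mesh $N^{-4}$ in this rectangle, changing these quantities by at most $1/N$. The grid has at most $N^{12}$ points. It suffices to prove, for each fixed $\theta$ with $J<\infty$, that

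$$\mathbb P\big(g_\theta\ge-2R\text{ and the conclusions fail}\big)\le Ce^{-cR}.$$

The conclusions pass back from the grid for the following reasons. We obtain $\tau\ge ca$ and $h\ge ca$, both far larger than the mesh. We prove (iii) with the margin $s\langle\sigma_x\rangle\ge m/4\gg1/N$. At $J=N^3$, the bound in (ii) allows no unequal pairs, so it remains valid for larger $J$.

Let $Q$ be the joint law of $(\omega,\sigma,y)$ under the model, in which $y=h\sigma+\text{noise}$. Let $\Pi=Q(\cdot\mid y)$ be the posterior. For an event $\mathcal A$ of the data and an event $\mathcal E$ of $(\omega,\sigma)$,

$$\mathbb E\big[1_{\mathcal A}\,e^{g_\theta}\,\Pi(\mathcal E)\big]=Q(\mathcal A\cap \mathcal E). \tag{12}$$

Call $\theta$ *rejected* if some $\mathcal A$ has $\mathbb P(\mathcal A^c)+Q(\mathcal A)\le10e^{-3R}$. By (12), a rejected $\theta$ has $\mathbb P(g_\theta\ge-2R)\le10e^{-R}$. From now on, $\theta$ is not rejected.

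### B. Hyper-parameters that are not rejected

Put $L=\sqrt{N/R}=1/(a\sqrt\eta)$, so that $\eta_0^{-1/2}\le L\le n/\log n$. We apply three tests.

**The norm.** Under $Q$, the variable $|y|^2/N$ is within $C(1+h)/L$ of $1+h^2$, except with probability $2e^{-3R}$. The same holds under $\mathbb P$ with $a$ in place of $h$. Hence

$$h\le C,\qquad h^2\le a^2+C/L. \tag{13}$$

**Thermal fluctuations.** Let $V_1,\dots,V_k$ be disjoint sets of pixels, and put

$$v_i=|V_i|^{-1/2}\sum_{x\in V_i}v_x,\qquad Y_i=|V_i|^{-1/2}\sum_{x\in V_i}(y_x-a\xi_x).$$

Suppose that, under the prior, the number of $i$ with $|v_i|\ge s$ dominates a binomial variable with parameters $(k,p)$.

Under $\mathbb P$, the $Y_i$ are independent standard Gaussians. Under $Q$, given $\sigma$, they are independent with means $v_i$ and variance one. In that case $e^{-Y_i^2/2}$ has mean $2^{-1/2}e^{-v_i^2/4}$. By the Chernoff and Hoeffding bounds, thresholding $\sum_ie^{-Y_i^2/2}$ gives a test whose two errors are at most $2\exp(-cp^2k\min\{s^4,1\})$. Therefore

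$$p^2k\min\{s^4,1\}\le CR. \tag{14}$$

If $J>J_c+1$, take the $V_i$ to be the single sites of the even sublattice. Given the odd spins, each differs from $\xi$ with probability at least $p=e^{-8J}/2$. We may take $s=a$. Then (14) gives

$$16J\ge\log(a^2/\eta)-C. \tag{15}$$

For every $J$, put $\ell'=\min\{\ell,c_1L\}$, with $c_1$ a small constant. If $J\le J_c+1$, take $k\ge cN/\ell'^2$ squares of side $\lfloor\ell'\rfloor$, no two of them adjacent. We claim that, given all bonds not touching a square, the square contains an entire cluster of size at least $c\ell'^{15/8}$ with probability at least $c$.

For bounded $\ell'$, an isolated site will do. Otherwise the square contains a translate of $B_{9j+1}$ with $j\asymp\ell'$. By (a), with probability at least $c$ the annulus $A_{3j}$ is not crossed and $A_j$ has an open circuit. Inside the outermost such circuit the measure is wired. The number of sites of $B_j$ joined to the circuit has mean at least $|B_j|m_{4j}\ge cj^{15/8}$. Its second moment is at most

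$$\sum_{x,x'\in B_j}m^2_{\lfloor\|x-x'\|_\infty/2\rfloor}\le Cj^{15/4}.$$

The Paley–Zygmund inequality proves the claim.

Given $\omega$, these clusters carry independent fair signs. Whatever the other signs are, one of the two choices gives $|v_i|\ge ch\ell'^{7/8}$. Thus (14) yields $\min\{h^4\ell'^{7/2},1\}\le C\ell'^2/L^2$. Choose $c_1$ so that the right side is less than one. Then

$$h^2\ell'^{7/4}\le C\ell'/L\qquad(J\le J_c+1). \tag{16}$$

Together with (13), this gives $h\ell'^{7/8}\le C$ for every $J$.

**Correlation with the image.** Put $\tilde m=m$ if $\ell\le c_1L$, and $\tilde m=0$ otherwise. Apply (11) at $J$ in the first case, and at $J'=J_c+1/\ell'$ in the second. Since $L\le n$, both cases give

$$f(u)\le uN\big(\tilde m+C\ell'^{7/8}/L\big)+CN\ell'^{7/4}u^2.$$

Use Chernoff's bound with $u=1/(\ell'^{7/8}L)$. Except with prior probability $e^{-3R}$,

$$\xi\cdot\sigma\le N\big(\tilde m+C\ell'^{7/8}/L\big).$$

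Hence $\xi\cdot y\le N(h\tilde m+C/L)$ under $Q$, while $\xi\cdot y\ge N(a-C/L)$ under $\mathbb P$. The total exceptional probability is at most $3e^{-3R}$. Since $1/L=a\sqrt\eta$, we conclude that $h\tilde m\ge a/2$. In particular $J>J_c$ and $\ell'=\ell$.

We can now prove (i). If $\tau\le1$, then (16) gives

$$a^2\ell^2\le4h^2m^2\ell^2\le C\ell a\sqrt\eta.$$

This bounds $hm$, and it also gives $\tau\ge ca/\sqrt\eta\ge cT(a^2/\eta)$. If $\tau>1$, the two bounds follow from (13) and (15). This proves (i). With $\alpha=a\ell$, we have also shown that

$$\alpha\le\max\{a,C\sqrt\eta\},\qquad hm\ell\le C\sqrt\alpha. \tag{17}$$

### C. Phase labels

We choose a scale $r$ according to two cases.

- **Case A:** $a\le\eta^{1/4}$. Then $\alpha\le\eta^{1/4}$, and we take $r=\lceil\ell\alpha^{-1/4}\rceil$.
- **Case B:** $a>\eta^{1/4}$. Then $\tau\ge c\log(1/\eta)$ by (i), and we take $r$ to be a large absolute constant.

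Let $c_2$ be the absolute constant supplied by (b) below. In both cases $\tau r$ is as large as we wish, and

$$\ell\le r\le C/a,\qquad e^{-c_2\tau r}\le\eta a^2r^2. \tag{18}$$

In Case A the last inequality follows from $\tau r\ge\alpha^{-1/4}$ and $\eta a^2r^2\ge\alpha^6$. In Case B it follows from $\eta a^2\ge\eta^{3/2}$.

A *tile* is a set $o+[-r,r)^2$ with $o\in2r\mathbb Z^2$ and $o+B_{3r}\subset\Lambda$. The tiles form a rectangle $\Lambda'$ that misses at most $Cn/a$ pixels. They split into 16 classes, within each of which the boxes $o+B_{3r}$ are disjoint.

A tile is *good* if $o+A_r$ has an open circuit. Its label $\lambda$ is then the spin on the outermost such circuit. Other tiles are *bad* and have label $0$. The circuits of two adjacent good tiles have overlapping interiors, and neither can surround the other. They therefore meet, and the two labels agree.

**Few tiles are bad.** Apply (b) within the most populated class. The prior probability that all tiles of a given set $F$ are bad is then at most $e^{-2c_2\tau r|F|}$. By (18),

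$$\sum_Fe^{-c_2\tau r|F|}\le\exp\big(Nr^{-2}e^{-c_2\tau r}\big)\le e^R.$$

Put $k_0=4R/(c_2\tau r)$, so that $k_0\le R$. The prior probability of more than $k_0$ bad tiles is at most $e^{-3R}$. Also, there are at most $e^{5R}$ sets $F$ with $|F|\le k_0$.

Removing $F$ leaves at most $4|F|+1$ connected components of tiles. Hence there are at most $e^{9R}$ label fields with at most $k_0$ bad tiles. Each has at most $8rk_0\le CR/\tau$ unequal neighboring pairs. Each has at most $4r^2k_0\le C\eta N$ pixels labelled $0$.

**Few labels are wrong.** Call such a field *wrong* if $\lambda_x=-\xi_x$ at $K_1\eta N$ or more pixels, where $K_1$ is a large constant. For each wrong field, choose a set $S$ of at least $K_1\eta N/16$ of these pixels, lying in tiles of a single class. Let $\mathcal A$ be the event that

$$\sum_{x\in S}\xi_xy_x\ge a|S|/2\quad\text{for all these sets }S.$$

Then $\mathbb P(\mathcal A^c)\le e^{9R-K_1R/128}$.

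Fix a wrong field. Under $Q$, condition on the outermost circuits of the tiles that meet $S$, and on everything on and outside those circuits. Suppose these tiles have the prescribed labels. The interiors are then independent Ising models with constant boundary spins.

The variable $W=\sum_{x\in S}\lambda_x\sigma_x$ has conditional mean at least $m|S|$. By (5) and (9), its variance in any external field is at most $Cm^2r^2|S|$. Thus the conditional expectation of $e^{-uW}$ is at most

$$\exp\big(-um|S|+Cu^2m^2r^2|S|\big).$$

Optimizing over $u$, we see that $W\le0$ has probability at most $e^{-c|S|/r^2}\le e^{-ca^2|S|}$.

If $W>0$, then given $\sigma$ the sum $\sum_S\xi_xy_x$ has mean $-hW\le0$. So $\mathcal A$ has conditional probability at most $e^{-a^2|S|/8}$.

Let $\mathcal E$ be the event that there are more than $k_0$ bad tiles or that the label field is wrong. For large $K_1$, a union bound gives $Q(\mathcal A\cap\mathcal E)\le2e^{-3R}$. By (12),

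$$\mathbb P\big(g_\theta\ge-2R,\ \Pi(\mathcal E)>0.01\big)\le Ce^{-R}.$$

Let $\pi$ be the law of $\lambda$ under $\Pi(\cdot\mid\mathcal E^c)$. This proves (ii).

### D. From labels to pixels

Let $x$ lie in the tile centered at $o$. Write $M_k^\pm(x)$ for its magnetization in the box $o+B_k$, with field $hy$ and boundary spins $\pm1$. Call $x$ *regular* if the four numbers $\pm M^\pm_{2r}(x)$ and $\pm M^\pm_{3r}(x)$ all lie in $[m/2,2m]$.

On the event $\lambda_x=+1$, condition on the outermost circuit. By FKG, the posterior mean of $\sigma_x$ is then at least $M^+_{3r}(x)$. The complementary event is determined on and outside the boundary of $o+B_{2r}$. On that event, the mean is at least $M^-_{2r}(x)$. Hence a regular pixel with $\Pi(\lambda_x=+1)\ge0.9$ has

$$\langle\sigma_x\rangle\ge0.9\cdot\frac m2-0.1\cdot2m=\frac m4.$$

The same argument applies to the minus sign. Also, $\pi(\lambda_x=s)\ge0.95$ implies $\Pi(\lambda_x=s)\ge0.9$. It remains to count the irregular pixels. We first show that

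$$\mathbb P(x\text{ is irregular})\le\eta^2. \tag{19}$$

In Case B the boxes have bounded size and $h\le C$. Compare any other configuration with the constant one that matches the boundary. Its relative weight is at most $\exp(-2J+2h\sum|y_{x'}|)$, where the sum runs over the box. So the probability in (19) is at most $Ce^{-cJ^2}\le\eta^2$.

In Case A put $s=hmr$. By (17), $s\le C\alpha^{1/4}\le C\eta^{1/16}$. Consider either box with plus boundary condition; the minus case is identical. Let $M_x(w)$ be the magnetization in the field $w$. By (5) and (9),

$$|M_x(hy)-M_x(hz)|\le Cham^2r^2\le Cms.$$

For the same reason, $z\mapsto M_x(\sqrt t\,hz)$ has Lipschitz constant at most $Chm^2r=Cms$ when $0\le t\le1$.

To locate its mean, use $\partial^2M_x/\partial w_{x'}^2=-2M_{x'}\operatorname{Cov}(\sigma_x,\sigma_{x'})$. This gives

$$\frac{d}{dt}\,\mathbb EM_x(\sqrt t\,hz)=-h^2\sum_{x'}\mathbb E\big[M_{x'}\operatorname{Cov}(\sigma_x,\sigma_{x'})\big].$$

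Let $\delta$ be the maximum of $|\mathbb EM_x(\sqrt t\,hz)-M_x(0)|$ over $t\le1$ and all sites of the box. By (8), $\sum_{x'}M_{x'}(0)^2\le Cm^2r^2$. Using (9) and the Cauchy–Schwarz inequality,

$$\delta\le\max_x\,h^2\sum_{x'}G(x,x')\big(M_{x'}(0)+\delta+Cms\big)\le Cs^2(m+\delta).$$

So $\delta\le Cs^2m$. For $x$ in the tile, (6) gives $m\le M_x(0)\le m_r\le1.1m$. Gaussian concentration now bounds the probability in (19) by $8e^{-c/s^2}\le\eta^2$.

Within one class, the numbers of irregular pixels in different tiles are independent, and each is at most $4r^2$. By (19) and Chernoff's bound, the total over all classes exceeds $\eta N/100$ with probability at most $16e^{-c\eta N/r^2}\le16e^{-cR}$. This proves (iii) and completes the proof of Proposition 1. ∎

## IV. Hyper-parameter estimation

### A. The maximum of the marginal likelihood

We now determine how small the deficit can be. Define

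$$\Phi(\xi)=\min_{\zeta\in\{\pm1\}^\Lambda}\big[\,d(\xi,\zeta)+\varepsilon(\rho(\zeta))\,\big].$$

**Theorem 2.** *Assume (1). For every image $\xi$, with high probability,*

$$\max\big\{D(\hat\theta),\ \varepsilon(1/n)\big\}\asymp\Phi(\xi)\qquad\text{and}\qquad d\big(\hat\xi(\hat\theta),\xi\big)\le C\,\Phi(\xi).$$

The main step is a lower bound on the averaged marginal likelihood. We begin with a consequence of Talagrand's transportation inequality [21].

**Lemma 1.** *Let $\gamma$ be the standard Gaussian measure. Let $\Psi$ be smooth, convex and Lipschitz, with $\gamma(e^\Psi)=1$. Put $I=\gamma(e^\Psi|\nabla\Psi|^2)$. Then $\gamma(\Psi)\ge-I/2$.*

*Proof.* Put $H=\gamma(\Psi e^\Psi)$. Talagrand's inequality gives a coupling of $z\sim\gamma$ and $z'\sim e^\Psi\gamma$ with $E|z-z'|^2\le2H$. By convexity, $\Psi(z)\ge\Psi(z')+\nabla\Psi(z')\cdot(z-z')$. Taking expectations, $\gamma(\Psi)\ge H-\sqrt{2HI}\ge-I/2$. ∎

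**Lemma 2.** *Let $J_c<J<\infty$, $a\ell\le1$ and $h=a/m$. Put $\rho=\rho(\xi)$ and $\Delta=N(\tau\rho+a^4\kappa)$. Then $\mathbb Eg_\theta\ge-C\Delta$.*

The first term of $\Delta$ is the surface tension paid for the edges of the image. The second is paid for thermal fluctuations that the prior predicts and the image lacks.

*Proof.* Put $b=ha=h^2m$, so that $bm=a^2$. We repeatedly use $n\le\rho N$, $a^2\ell\le\tau$ and $a^2\kappa\le1$. By (11),

$$f(2b)\le2a^2N+C\Delta. \tag{20}$$

**Step 1: the cost of the edges.** We show that

$$f(b)\ge a^2N-C\Delta. \tag{21}$$

Let $r=\lceil\ell\rceil$, and cut $\Lambda$ into a grid of rectangles with sides in $[r,2r]$. Define $\tilde\xi=+1$ outside $\Lambda$ and on the rectangles within distance $5r$ of $\Lambda^c$. On each other rectangle, let $\tilde\xi$ be the majority sign of $\xi$.

We use the discrete isoperimetric inequality. In a rectangle with sides of order $r$, the minority has at most $Cr$ times as many pixels as there are unequal pairs. Applied to single rectangles, it shows that $\tilde\xi\ne\xi$ at no more than $Cr\rho N$ pixels. Applied to adjacent pairs of rectangles, it shows that the interface of $\tilde\xi$ is covered by at most $C\rho N/r$ boxes $x_i+B_r$, with $x_i+B_{3r}\subset\Lambda$.

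Let $\psi=0$ on the boxes $x_i+B_{3r}$, and $\psi=\tilde\xi$ elsewhere in $\Lambda$. Then $\psi\ne\xi$ at no more than $Cr\rho N$ pixels. Interpolating between the fields $b\psi$ and $b\xi$, and using (10) and (8), we get

$$\big|f(b)-\log\mu_J(e^{b\psi\cdot\sigma})\big|\le Cbm\ell\rho N\le C\Delta.$$

Let $\mathcal D$ be the event that no annulus $x_i+A_r$ is crossed by an open path. On $\mathcal D$, no cluster meets both $\{\psi=-1\}$ and $\{\psi=1\}\cup\Lambda^c$. So on $\mathcal D$, given $\omega$, the variables $e^{b\psi\cdot\sigma}$ and $e^{b|\psi|\cdot\sigma}$ have the same conditional expectation. Therefore

$$\mu_J(e^{b\psi\cdot\sigma})\ge\mu_J(e^{b|\psi|\cdot\sigma})\,\phi(\mathcal D),$$

where $\phi$ is the random-cluster measure in the nonnegative field $b|\psi|$.

By Jensen's inequality, the first factor is at least $\exp(bm\sum_x|\psi_x|)\ge e^{a^2N-C\Delta}$. The field vanishes on each box $x_i+B_{3r}$. Hence each annulus is uncrossed with $\phi$-probability at least $e^{-C\tau r}$. For $\tau\le1$ this is (a). For $\tau>1$ it follows by closing a bounded number of bonds. By FKG, $\phi(\mathcal D)\ge e^{-C\tau\rho N}$. This proves (21).

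**Step 2: Fisher information of a tilted prior.** Let $\nu$ be $\mu_J$ with the field $b\xi$ added. Draw $\sigma\sim\nu$, observe $h\sigma+z$, and let $M_x$ be the posterior mean of $\sigma_x$ for the prior $\nu$. We show that

$$I:=E|hM-a\xi|^2=h^2\sum_xE(\xi_xM_x-m)^2\le C\Delta. \tag{22}$$

Let $\nu^+$ be $\mu_J$ in the constant field $b$, and let $\nu^-$ be its image under a global spin flip. Define $M^\pm$ from $\nu^\pm$ in the same way. By FKG, the three experiments can be coupled, with ordered spins and a common $z$, so that $M^-\le M\le M^+$.

To control $M^+$, reveal the data gradually as $t\sigma+\mathcal B_t$ for $0\le t\le h^2$, where $\mathcal B$ is a standard Brownian motion. Write $\mathsf C_t$ for the posterior covariance matrix. The filtering equation is $dM^+=\mathsf C_t\,dW_t$, where $W$ is the innovation process. It gives

$$\frac{d}{dt}E\,\mathsf C_t=-E\,\mathsf C_t^2.$$

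The right side is entrywise nonpositive by FKG. A related monotonicity is used in Ref. [22]. Thus $E\,\mathsf C_t\le\mathsf C_0\le\Gamma$ entrywise. By (5) and (7),

$$\operatorname{Var}M_x^+=\int_0^{h^2}\sum_{x'}E\big[\mathsf C_t(x,x')^2\big]dt\le h^2\sum_{x'}\Gamma(x,x')G(x,x')\le Ch^2m^4\kappa.$$

By (10), the mean satisfies

$$m\le EM_x^+=\nu^+(\sigma_x)\le\mu_J(\sigma_x)+Cma^2\kappa.$$

Put $e_x=|M_x^+-m|+|M_x^-+m|$. Since $-M^-$ has the law of $M^+$, these bounds and (8) give

$$h^2\sum_xEe_x^2\le C\Delta,\qquad b\sum_x\nu^+(\sigma_x)\le a^2N+C\Delta. \tag{23}$$

Put $X_x=M_x^+-M_x$ if $\xi_x=1$, and $X_x=M_x-M_x^-$ if $\xi_x=-1$. Then $0\le X_x\le2m+e_x$, so $X_x^2\le4mX_x+e_x^2$. Hence

$$(\xi_xM_x-m)^2\le2X_x^2+2e_x^2\le8mX_x+4e_x^2.$$

By convexity, $bf'(b)\ge f(b)$. Using (21) and (23),

$$h^2m\sum_xEX_x=b\sum_x\nu^+(\sigma_x)-bf'(b)\le C\Delta.$$

This proves (22).

**Step 3: removing the tilt.** Let $\Psi(z)=\log\nu(e^{z\cdot v-|v|^2/2})$. Under $e^\Psi\gamma$, the vector $a\xi+z$ has the law of the data in Step 2, and $\nabla\Psi=hM-a\xi$. Lemma 1 and (22) give $\mathbb E\Psi\ge-C\Delta$.

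The function

$$\Omega(u)=\mathbb E\log\mu_J\big(e^{z\cdot v-|v|^2/2+u\,\xi\cdot\sigma}\big)$$

is convex in $u$. By (21), $\Omega(b)=f(b)+\mathbb E\Psi\ge a^2N-C\Delta$. By Jensen's inequality and (20), $\Omega(2b)\le f(2b)\le2a^2N+C\Delta$. Therefore

$$\mathbb Eg_\theta=\Omega(0)\ge2\Omega(b)-\Omega(2b)\ge-C\Delta.\qquad∎$$

*Proof of Theorem 2.* We first bound the deficit from above. Let $\zeta$ attain $\Phi(\xi)$, and put $\rho=\rho(\zeta)$. We claim that some deterministic $\theta$ has

$$\mathbb Eg_\theta\ge-R',\qquad R'=Ca^2N\Phi(\xi). \tag{24}$$

If $\rho>a$, then $\Phi(\xi)\ge1$ and $h=0$ works. Otherwise apply Lemma 2 to the image $\zeta$. Take $\tau=\tau_*(\rho)$ if $a^4\le\rho$, and $\tau=\tau_*(\rho)/c_0$ if $a^4>\rho$. In both cases $a\ell\le1$ and $\Delta\le Ca^2N\varepsilon(\rho)$.

To pass from $\zeta$ to $\xi$, put $\mathcal F(w)=\mathbb E\log Z_\theta(w+z)$. This function is convex. It satisfies $\mathcal F(w)\le|w|^2/2$, because relative entropy is nonnegative. Lemma 2 says that $\mathcal F(a\zeta)\ge a^2N/2-C\Delta$. Hence

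$$\mathcal F(a\xi)\ge2\mathcal F(a\zeta)-\mathcal F(2a\zeta-a\xi)\ge\frac{a^2N}2-C\Delta-4a^2N\,d(\xi,\zeta).$$

This is (24).

We next turn (24) into a tail bound, using the method of Paouris and Valettas [23]. Since $\mathbb Ee^{g_\theta}=1$ and $R'\ge1$, Markov's inequality gives

$$\mathbb P(g_\theta\le-4R')\le\tfrac12,\qquad \mathbb P(g_\theta\le R')\ge1-e^{-R'}.$$

Ehrhard's inequality [24] says that, for convex $g_\theta$, the Gaussian quantile of $\mathbb P(g_\theta\le t)$ is concave in $t$. It follows that $\mathbb P(g_\theta\le-9R')\le e^{-R'}$.

By (3), $\Phi(\xi)\ge\varepsilon(1/n)\ge1/(an)$. So $D(\hat\theta)\le C\Phi(\xi)$ with high probability. Theorem 1 then gives the bound on the error.

For the converse, work on the event that Proposition 1 holds at all the levels $2^j/(an)\le\eta_0$. Let $\eta$ be the smallest number $2^j/(an)$ that is at least $\max\{D(\hat\theta),\varepsilon(1/n)\}$. If $\eta>\eta_0$, we are done, since $\Phi(\xi)\le2$.

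Otherwise take a field $\lambda$ from (ii). Turn it into an image $\zeta'$ by writing $+1$ wherever it is zero or undefined. By (i) and (ii),

$$d(\xi,\zeta')\le C\eta,\qquad \rho(\zeta')\le\frac5n+\frac{C\eta a^2}{T(a^2/\eta)}.$$

Subadditivity and (4) give $\Phi(\xi)\le C\eta$. ∎

### B. The worst-case error

The penalty in $\Phi$ is sublinear, so a small amount of detail is expensive per unit of edge length. This determines the worst case. For an estimator $\check\xi$, write

$$\mathcal R(\check\xi)=\max_{\rho(\xi)\le\rho}\mathbb E\,d(\check\xi,\xi).$$

**Theorem 3.** *There is an absolute constant $K$ with the following property. Assume (1), $\rho\ge2/n$ and $a\ge K\rho$. Then*

$$\mathcal R\big(\hat\xi(\hat\theta)\big)\asymp\varepsilon(\rho)=\begin{cases}(\rho/a)^{2/3},&a^4\le\rho,\\ \rho a^{-2}\log(ea^4/\rho),&a^4>\rho.\end{cases}$$

*The minimax error, over estimators that may depend on $a$ and $\rho$, satisfies*

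$$c\,\frac\rho a\le\inf_{\check\xi}\mathcal R(\check\xi)\le C\,\frac\rho a\sqrt{\log\frac a\rho}.$$

By (3), the ratio of the MML error to the minimax error diverges whenever $a/\rho\to\infty$. This includes the case of a fixed noise level.

*Proof.* The upper bound for the MML method is Theorem 2 with $\zeta=\xi$. The exceptional probability is less than $1/n\le\varepsilon(\rho)$.

For the lower bound, write $\tau_*=\tau_*(\rho)$ and $\varepsilon=\varepsilon(\rho)$. We choose a small constant $\delta$, and then a large $K$. By (3), $\tau_*/a\ge c\log K$. Put

$$w=\lfloor\delta\tau_*/a^2\rfloor,\qquad q=\big\lfloor\sqrt{\rho N/(8w)}\big\rfloor.$$

Both are at least one. Place $q^2$ disjoint square cells of side $\lfloor n/q\rfloor$ in $\Lambda$. Since $\rho w\le\delta\varepsilon\le\delta$, this side is at least $w\sqrt{2/\delta}$.

Let $S$ consist of one $w\times w$ square in the lower left corner of each cell. Let $\xi=-1$ on $S$ and $\xi=+1$ elsewhere. Then $\rho(\xi)\le\rho$ and $c\delta\varepsilon N\le|S|\le\delta\varepsilon N/8$.

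The blank model $\theta=(\infty,a)$ has

$$g_\theta=2a\sum_{x\in S}z_x-2a^2|S|.$$

So, with high probability, $D(\hat\theta)\le\eta:=4|S|/N$. We have $1/(an)\le\eta\le\min\{\eta_0,\varepsilon\}$, and Proposition 1 applies with $R=4a^2|S|$. By (i) and (4), the estimated coupling has $\tau\ge c\tau_*$.

Let $\lambda$ be any field in the support of $\pi$. For a horizontal or vertical shift $t$, each unequal pair lies on at most $|t|$ segments $[x,x+t]$. Hence

$$\#\{x:\ x,x+t\in\Lambda',\ \lambda_x\ne\lambda_{x+t}\}\le C|t|R/\tau. \tag{25}$$

Put $j_0=\lfloor\delta^{-1/2}\rfloor$. The translates $S+(jw,0)$, for $1\le j\le j_0$, are disjoint subsets of $\Lambda\setminus S$. By (ii), one of them has at most $C|S|/j_0$ pixels of $\Lambda'$ with $\lambda\ne+1$. Apply (25) to that shift. The number of pixels of $S$ that are not labelled $+1$ is at most

$$\frac{C|S|}{j_0}+\frac{Cj_0wa^2|S|}{\tau_*}+\frac{Cn}a\le C\sqrt\delta\,|S|+\frac{Cn}{a}\le\frac{|S|}{100}.$$

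The last step uses $n/a\le\varepsilon Na/\tau_*$ and the choice of $\delta$ and $K$.

Averaging over $\pi$, at most $|S|/5$ pixels of $S$ fail to have $\pi(\lambda_x=+1)\ge0.95$. The exceptional set in (iii) has at most $|S|/25$ pixels. So the MPM estimate is $+1$, and hence wrong, on at least half of $S$. This proves the lower bound for the MML method.

The minimax bounds are standard. For the upper one, cut $\Lambda$ into rectangles with sides between $w_0$ and $2w_0$, where $w_0=\lceil\sqrt{8\log(a/\rho)}/a\rceil$. On each rectangle, output the sign of $\sum y_x$. By the isoperimetric inequality there are at most $Cw_0\rho N$ minority pixels. Rectangles with a minority fraction above $1/4$ cover at most four times as many pixels. Every other rectangle receives the wrong sign with probability at most $e^{-a^2w_0^2/8}\le\rho/a$.

For the lower one, put $w_1=\lceil1/a\rceil$. Take $\lfloor\rho N/(8w_1)\rfloor$ disjoint squares of side $w_1$, with independent fair signs, on a plus background. Since $aw_1\le2$, any estimator misclassifies each of their pixels with probability at least $c$. Their total area is at least $c\rho N/a$. ∎

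### C. The estimated hyper-parameters

We say that $\xi$ has a *definite length scale*, with constant $\beta>0$, if some horizontal or vertical shift $t$ satisfies

$$|t|\le\frac1{\beta\rho(\xi)},\qquad \#\{x:\ x,x+t\in\Lambda,\ \xi_x\ne\xi_{x+t}\}\ge\beta N.$$

Checkerboards have this property. So do fine discretizations of any fixed nonconstant picture with a piecewise smooth boundary, for which $\rho(\xi)\asymp1/n$.

**Theorem 4.** *Assume (1). Let $\xi$ have a definite length scale with constant $\beta$, and put $\rho=\rho(\xi)$. If $a/\rho$ exceeds a constant depending on $\beta$, then with high probability*

$$\hat J-J_c\asymp\tau_*(\rho),\qquad \hat h\asymp a\max\big\{1,(\rho/a^4)^{1/24}\big\}.$$

*Here the implied constants may depend on $\beta$.*

*Proof.* By Theorem 2, Proposition 1 applies to $\hat\theta$ with $\eta=C\varepsilon(\rho)$, which is small by (3). Then (i) and (4) give $\hat J>J_c$ and $\tau\ge c\tau_*$.

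For the reverse bound, take any $\lambda$ from (ii). Inequality (25) uses only (ii), so it holds here too. It gives

$$\beta N\le Cn/a+C\eta N+C|t|R/\tau.$$

The first two terms sum to at most $\beta N/2$. Since $R\le CN\rho\tau_*$, we get $\tau\le C\tau_*/\beta^2$.

Finally,

$$a\sqrt\eta/\ell\le C_\beta\sqrt{\rho\tau_*}\,\min\{1,\tau_*\}\le C_\beta\,a^2.$$

So (i) gives $\hat h\asymp a/m$, where $m\asymp\min\{1,\tau_*\}^{1/8}$. ∎

Thus, when $a^4\ll\rho$, the estimated coupling approaches $J_c$ and the estimated field is much larger than the true channel parameter $a$. The model represents a faint image by the small spontaneous magnetization of a nearly critical magnet.

## V. Summary

We have analyzed the MML method for arbitrary binary images on the square lattice, with Gaussian noise, plus boundary condition and contrast in the range (1). The marginal likelihood controls the MPM error even when the image has nothing to do with the prior. Its maximum is governed by the sublinear edge penalty $\varepsilon(\rho)$, which comes from balancing surface tension against thermal fluctuations.

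For $\rho\ge2/n$ and large $a/\rho$, this penalty is also the exact order of the worst-case error. The optimality found in Ref. [5] for images drawn from the prior therefore does not extend to arbitrary images.

The estimates are sharp only up to constant factors, and the binary symmetric channel is not covered. Theorem 1 applies to every iterate of the EM algorithm or of gradient descent. Theorems 2–4 concern the global maximum, and we have not shown that either algorithm reaches it.
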